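\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}

\title{A Scalar Proof of Prescribed Performance for Predecessor-Following and Bidirectional Vehicular Platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the platoon theorem of Verginis, Bechlioulis, Dimarogonas and Kyriakopoulos. The theorem concerns second order vehicles with unknown continuous drag and bounded disturbances, behind a leader of bounded velocity. It states that under their protocols, with any positive gains, errors that start inside the prescribed envelopes stay there, and that velocities and inputs remain bounded. Our proof rests on one scalar estimate: the feedback term of a prescribed performance loop exceeds the peak of the disturbance it opposes by at most a constant. Summing this estimate along the platoon settles the predecessor-following and the bidirectional architectures together, and the same estimate then bounds the inputs. No Lyapunov function, matrix inequality or eigenvalue bound is needed.
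\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{rescribed} performance control \cite{BR08,BR14} and funnel control \cite{IRS02} confine an error to a given envelope by a feedback that blows up at its boundary. Verginis, Bechlioulis, Dimarogonas and Kyriakopoulos \cite{VBDK} applied this idea to platoons of vehicles with unknown nonlinear dynamics. Their main theorem covers the predecessor-following (PF) architecture, in which a vehicle reacts to the gap ahead of it, and the bidirectional (BD) architecture, in which it also reacts to the gap behind.

The difficulty is that each gap is disturbed by the feedback acting on the adjacent gaps, which is not known in advance to be bounded. In \cite{VBDK}, a lemma on $\mathcal M$-matrices supplies a weighted Lyapunov function of all the transformed position errors. An eigenvalue estimate bounds this function, the transformation is inverted, and a second Lyapunov function handles the velocities. The argument is written out for PF, and the BD case is declared analogous. We know of no simpler published proof of the theorem.

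Scalar arguments, which show that a signal cannot cross some level, are standard in funnel control \cite{BIR21} and have also been used for prescribed performance \cite{MJ23,GPKB26}. For platoons under other controllers, Berger and Besselink \cite{BB24} combine them with an induction over the vehicles, and Trakas, Bechlioulis and Berger \cite{TBB26} bound each velocity in terms of the preceding one with gain one plus an offset. These two works are the closest to ours in method. Both use only predecessor information, whereas in the BD architecture adjacent gaps disturb each other. Two-way funnel coupling is treated in \cite{LBTS21}, for agents of relative degree one, through a graph theoretical lemma.

In this work, we prove the whole theorem of \cite{VBDK}, under its own hypotheses, by applying the level-crossing argument to the feedback signal itself. This gives a bound with gain exactly one (Lemma~\ref{lem:gain}), so the contributions of adjacent gaps telescope in either architecture. The surrounding frame (take a maximal solution, treat positions, treat velocities, continue the solution) is that of \cite{BR14,VBDK}. Comparing peak values over finite time intervals is the usual device of small-gain analysis \cite{JTP94}, although no small-gain theorem is invoked. The only result we quote is the basic existence theorem for differential equations.

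\section{Problem Statement}

Following \cite{VBDK}, let $N$ vehicles with positions $p_i$, velocities $v_i$ and inputs $u_i$ obey
\begin{equation}
\dot p_i=v_i,\qquad m_i\dot v_i=f_i(v_i)+u_i+w_i(t), \label{eq:model}
\end{equation}
$i=1,\dots,N$. The masses $m_i>0$, the continuous functions $f_i$ and the bounded piecewise continuous disturbances $w_i$ are all unknown. The leader has position $p_0(t)$ and bounded velocity $v_0=\dot p_0$. The desired gaps $\Delta_{i-1,i}$ lie strictly between a collision distance $\Delta_{\mathsf{col}}$ and a sensing range $\Delta_{\mathsf{con}}$, and the position errors are
\[
e_{p_i}=p_{i-1}-p_i-\Delta_{i-1,i}.
\]
Put $\underline M_{p_i}=\Delta_{i-1,i}-\Delta_{\mathsf{col}}$ and $\overline M_{p_i}=\Delta_{\mathsf{con}}-\Delta_{i-1,i}$. Given $l,\rho_\infty>0$, let
\begin{equation}
\rho_{p_i}(t)=(1-a_i)\exp(-lt)+a_i, \label{eq:rho}
\end{equation}
where $a_i=\rho_\infty/\max\{\underline M_{p_i},\overline M_{p_i}\}$. The objective is to achieve, with bounded velocities and inputs,
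\begin{equation}
-\underline M_{p_i}\rho_{p_i}(t)<e_{p_i}(t)<\overline M_{p_i}\rho_{p_i}(t) \label{eq:goal}
\end{equation}
for all $t\ge0$ and $i=1,\dots,N$. In the intended case $a_i\le1$ we have $\rho_{p_i}\le1$, so \eqref{eq:goal} keeps every gap in $(\Delta_{\mathsf{col}},\Delta_{\mathsf{con}})$. At $t=0$, \eqref{eq:goal} is the following hypothesis.

\textbf{Assumption A1.} Every initial gap $p_{i-1}(0)-p_i(0)$ belongs to $(\Delta_{\mathsf{col}},\Delta_{\mathsf{con}})$.

Solutions are locally absolutely continuous, and relations involving time derivatives are understood almost everywhere. We use Carath\'eodory's existence theorem in the following form.

\begin{lemma}\label{lem:ode}
\cite[\S10]{Walter} Let $\mathcal D$ be relatively open in $[0,\infty)\times\mathbb R^n$ and contain $(0,x_0)$. Let $F:\mathcal D\to\mathbb R^n$ be measurable in $t$, continuous in $x$ and bounded on compact sets. Then $\dot x=F(t,x)$, $x(0)=x_0$ has a solution, and every solution extends to a maximal one on some interval $[0,\tau)$. If $\tau<\infty$, its graph lies in no compact subset of $\mathcal D$.
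\end{lemma}

\section{Main Results}

The protocols of \cite{VBDK} consist of $2N$ copies of one scalar feedback. We first study a single copy.

\subsection{Sufficient Conditions}

A \emph{performance function} is a positive $C^1$ function $\rho$ on $[0,\infty)$ such that $\rho$, $1/\rho$ and $\dot\rho$ are bounded. These properties are also used in \cite{VBDK}, and \eqref{eq:rho} has them. An \emph{envelope} is a triple $(\underline M,\overline M,\rho)$ of two positive numbers and a performance function. On $I=(-\underline M,\overline M)$ define
\[
\varepsilon(\xi)=\ln\frac{1+\xi/\underline M}{1-\xi/\overline M},\qquad
r(\xi)=\frac{\underline M+\overline M}{(\underline M+\xi)(\overline M-\xi)},
\]
so that $r=\varepsilon'$, and let $\phi=r\varepsilon$. An error $e(t)$ is \emph{inside the envelope} if $\xi=e/\rho\in I$. Its \emph{barrier signal} is then
\begin{equation}
g=\phi(\xi)/\rho, \label{eq:g}
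\end{equation}
and the chain rule gives
\begin{equation}
\rho^2\dot g=\phi'(\xi)\,(\dot e-\dot\rho\,\xi)-\phi(\xi)\,\dot\rho. \label{eq:gdot}
\end{equation}
Since $|\phi|\to\infty$ at both ends of $I$, a bound on $g$ confines $\xi$ to a compact subset of $I$. It therefore suffices to bound barrier signals, which the next lemma does.

\begin{lemma}\label{lem:gain}
Let $k>0$, and let $e$ be absolutely continuous and inside an envelope on $[0,T]$. If
\[
\dot e=-kg+d,\qquad |d|\le D\quad\text{on }[0,T],
\]
then $k|g|\le D+C$ on $[0,T]$. The constant $C$ depends only on $k$, $e(0)$ and the envelope, and not on $T$ or $D$.
\end{lemma}

\emph{Proof:} Since $\phi'=r^2+r'\varepsilon$ and $\varepsilon$ has the sign of $\xi$, for $\xi\ne0$ we have
\[
\frac{\phi'}{|\phi|}\ge\sgn(\xi)\frac{r'}{r}
=\sgn(\xi)\left(\frac1{\overline M-\xi}-\frac1{\underline M+\xi}\right),
\]
which tends to $+\infty$ at both ends of $I$. Thus $\phi'\ge|\phi|>0$ outside a compact set $J\subset I$. Let
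\[
K=\frac{\max_J|\phi|}{\inf\rho},\qquad
L=(1+\max\{\underline M,\overline M\})\sup|\dot\rho|
\]
and $C=\max\{kK,\,L,\,k|g(0)|\}$. Wherever $k|g|>D+C$, we have $|g|>K$, hence $\xi\notin J$, and \eqref{eq:gdot} yields
\[
\rho^2\frac{d}{dt}|g|\le\phi'(\xi)\,\bigl(-k|g|+D+L\bigr)<0.
\]
So the absolutely continuous function $k|g|$ starts at or below $D+C$ and decreases whenever it is above that level. It therefore never exceeds it. \hfill$\blacksquare$

\subsection{Control Design}

We now restate the protocols of \cite{VBDK} in this notation.

\noindent\textbf{Kinematic Controller:} Let $g_{p_i}$ be the barrier signal \eqref{eq:g} of $e_{p_i}$ in the envelope $(\underline M_{p_i},\overline M_{p_i},\rho_{p_i})$, and set $g_{p_{N+1}}=0$. The reference velocities are
\begin{equation}
v_{d_i}=k_p\,(g_{p_i}-\beta g_{p_{i+1}}),\qquad i=1,\dots,N. \label{eq:vd}
\end{equation}
The PF protocol is the case $\beta=0$, and the BD protocol is the case $\beta=1$.

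\noindent\textbf{Dynamic Controller:} Let $e_{v_i}=v_i-v_{d_i}$, and take performance functions with $\rho_{v_i}(0)>|e_{v_i}(0)|$. Let $g_{v_i}$ be the barrier signal of $e_{v_i}$ in the envelope $(1,1,\rho_{v_i})$. The inputs are
\begin{equation}
u_i=-k_v\,g_{v_i},\qquad i=1,\dots,N. \label{eq:u}
\end{equation}

\subsection{Stability Analysis}

The cases $\beta=0$ and $\beta=1$ of the following statement are Theorem~1 of \cite{VBDK}.

\begin{theorem}\label{th:main}
Consider the platoon \eqref{eq:model} with continuous $f_i$, bounded piecewise continuous $w_i$, bounded $v_0$ and $\Delta_{\mathsf{col}}<\Delta_{i-1,i}<\Delta_{\mathsf{con}}$. Suppose that Assumption A1 holds. Apply \eqref{eq:vd}--\eqref{eq:u} with any $k_p,k_v>0$, any $\beta\ge0$ and any performance functions satisfying $\rho_{v_i}(0)>|e_{v_i}(0)|$. Then the closed loop has a solution, and every maximal solution exists and satisfies \eqref{eq:goal} for all $t\ge0$. Moreover, all closed loop signals are bounded, namely $v_i$, $v_{d_i}$, $u_i$ and the signals $e,\xi,\varepsilon,r,g$ of each of the $2N$ envelopes.\footnote{As in \cite{VBDK}, positions are bounded relative to the leader.}
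\end{theorem}

\emph{Proof:} We fix a maximal solution, bound its barrier signals by Lemma~\ref{lem:gain}, and conclude that it is global.

\textit{Phase I.} Let $\mathcal D$ be the relatively open set of points $(t,p,v)$, $t\ge0$, at which all $2N$ errors are inside their envelopes. It contains the initial point, and the inputs are continuous on it. Hence Lemma~\ref{lem:ode} applies. Fix any maximal solution, defined on $[0,\tau)$.

\textit{Phase II-Kinematics.} To include the leader, put $g_{p_0}=\beta g_{p_1}$ and $e_{v_0}=v_0$. Then, for $i=0,\dots,N$,
\begin{equation}
v_i=k_p(g_{p_i}-\beta g_{p_{i+1}})+e_{v_i},\qquad |e_{v_i}|\le B, \label{eq:v}
\end{equation}
where $B$ is a common bound for $|v_0|$ and all $\rho_{v_i}$. Since $\dot e_{p_i}=v_{i-1}-v_i$, for $i=1,\dots,N$ we get
\begin{align*}
\dot e_{p_i}&=-(1+\beta)k_p\,g_{p_i}+d_i,\\
d_i&=k_pg_{p_{i-1}}+\beta k_pg_{p_{i+1}}+e_{v_{i-1}}-e_{v_i}.
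\end{align*}
Fix $T<\tau$ and let $G_i=k_p\max_{[0,T]}|g_{p_i}|$, which is finite by continuity. Lemma~\ref{lem:gain}, with $k=(1+\beta)k_p$ and $D=G_{i-1}+\beta G_{i+1}+2B$, gives
\[
(1+\beta)G_i\le G_{i-1}+\beta G_{i+1}+c,
\]
where $c=2B+\max_iC_i$ and $C_i$ is the constant of the lemma for the $i$-th gap. Equivalently,
\[
G_i-\beta G_{i+1}\le(G_{i-1}-\beta G_i)+c.
\]
As $G_0-\beta G_1=0$, summation yields $G_i\le\beta G_{i+1}+ic$. Working back from $G_{N+1}=0$, we obtain
\begin{equation}
G_i\le c\,\bigl(i+(i+1)\beta+\dots+N\beta^{N-i}\bigr). \label{eq:bound}
\end{equation}
The right side does not depend on $T$, so every $g_{p_i}$ is bounded on $[0,\tau)$.

\textit{Phase II-Dynamics.} By \eqref{eq:vd} and \eqref{eq:v}, $v_{d_i}$ and $v_i$ are now bounded on $[0,\tau)$, and hence so are $f_i(v_i)$ and $\dot e_{p_i}$. Each $\xi_{p_i}$ stays in a compact subset of its interval, so \eqref{eq:gdot} bounds $\dot g_{p_i}$ and thus $\dot v_{d_i}$. The bracket in
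\[
\dot e_{v_i}=-\frac{k_v}{m_i}\,g_{v_i}+\left[\frac{f_i(v_i)+w_i}{m_i}-\dot v_{d_i}\right]
\]
is therefore bounded on $[0,\tau)$. By Lemma~\ref{lem:gain}, so are $g_{v_i}$ and $u_i$.

\textit{Phase III.} All $2N$ barrier signals are bounded, so all the normalized errors $\xi_{p_i},\xi_{v_i}$ stay in compact subsets of their intervals. This bounds the corresponding $e$, $\varepsilon$ and $r$. The point $(t,p,v)\in\mathcal D$ is a continuous function of $t$ and the normalized errors. If $\tau$ were finite, the graph of the solution would thus lie in a compact subset of $\mathcal D$, contrary to Lemma~\ref{lem:ode}. Hence $\tau=\infty$, and \eqref{eq:goal} holds for all $t\ge0$ by the definition of $\mathcal D$. \hfill$\blacksquare$

\begin{remark}
(Comparison with the Original Proof) Lemma~\ref{lem:gain} and one telescoping sum replace the $\mathcal M$-matrix lemma, both Lyapunov functions, the eigenvalue estimates and the separate treatment of the two architectures. The only added calculation is the inequality $\phi'\ge|\phi|$ near the ends of $I$. Also, \cite{VBDK} treats the closed loop as locally Lipschitz, which continuity of $f_i$ does not ensure. Solutions need not be assumed unique here, since the proof applies to each of them.
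\end{remark}

\begin{remark}
(Dependence on the Platoon Length) By \eqref{eq:v} and \eqref{eq:bound}, $|v_i|\le ic+B$ for PF and $|v_i|\le N(N+1)c+B$ for BD. The constants $c$ and $B$ do not involve $m_i$, $f_i$, $w_i$ or $k_v$. For fixed $k_p$ they can be taken independent of $N$, provided that all gaps share one fixed envelope, the initial gaps lie in a fixed compact subset of $(\Delta_{\mathsf{col}},\Delta_{\mathsf{con}})$, and $v_0$ and the $\rho_{v_i}$ are uniformly bounded. In contrast, the estimate in \cite{VBDK} concerns the logarithmic errors, carries a factor $N$, and must be exponentiated to bound the velocities.
\end{remark}

\end{document}
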